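# The Second-Order Term of the Permanence for Finite Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a binary data sequence drifts among $k$ computable concepts, each of which, once present, stays for at least $p$ steps. Case, Jain, Kaufmann, Sharma and Stephan showed that the least permanence $p$ which always allows prediction with positive frequency lies between $\log k$ and $\log k+\log\log k+O(1)$. We show that neither bound has the correct second term. The least permanence is $\log k+(\alpha+o(1))\log\log k$, where $\alpha$ is the exponent of a covering problem for rectangles and satisfies $\frac12\le\alpha<0.98$. In particular, their sufficient condition $p-\log p>\log k$ can be relaxed, for all $k$ and $p$, to $p-0.98\log p>\log k$.

Below the threshold there are classes of periodic concepts on which any learner can be made to err at all but finitely many places. The same formula therefore holds for density learners and for martingale learners.

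## 1 Introduction

A learner can follow a drifting concept only if the drift is limited in some way. Helmbold and Long [5] limit the distance between successive concepts, and Blum and Chalasani [1] limit the number of concepts or the rate of switching. Herbster and Warmuth [6] compare a learner with the best sequence of experts having few switches. Case, Jain, Kaufmann, Sharma and Stephan [2] ask how long each concept has to last before correct predictions can be guaranteed at all. The present paper studies this question for arbitrary finite classes.

Logarithms are to base 2 unless another base is shown. A *binary function* maps $\mathcal N=\{0,1,2,\dots\}$ to $\{0,1\}$. The permanence $p$ is always a positive integer. The first definition recalls the model of [2].

**Definition 1** *For a class $\mathcal S$ of computable binary functions, $\mathcal S[p]$ consists of the functions $f$ such that every $x\in\mathcal N$ lies in an interval of at least $p$ numbers on which $f$ equals a member of $\mathcal S$.*

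*A* learner *is a total computable machine which guesses $f(x+1)$ from $f(0),\dots,f(x)$. It learns a class* with frequency $a$ out of $b$ *if, on every function of the class, any $b$ consecutive guesses include at least $a$ correct ones. A class is* frequency learnable *if this is possible for some $1\le a\le b$.*

The next definition names the quantity to be estimated and a strong form of failure.

**Definition 2** *Let $\pi(k)$ be the least $p$ such that $\mathcal S[p]$ is frequency learnable for every class $\mathcal S$ of at most $k$ computable binary functions. A class $\mathcal S$ is* hard for $p$ *if $\mathcal S[p]$ contains every binary function which is $0$ on $\{0,\dots,p-1\}$.*

If $\mathcal S$ is hard for $p$, then diagonalization gives, for each learner, an $f\in\mathcal S[p]$ on which every guess from argument $p$ onwards is wrong.

Theorem 9 of [2] states that $p-\log p>\log k$ suffices for frequency learning. The lower bound given there is $\pi(k)>\log k$, which holds because the $2^p$ functions of period $p$ form a hard class. We know of no later improvement of either bound. The gap between them has a concrete meaning. A learner which is told the intervals of permanence needs only $p>\log k$ [2, Example 17], so the second term of $\pi(k)$ is the price of not knowing these intervals.

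We prove that
$$\pi(k)=\log k+(\alpha+o(1))\log\log k,\qquad \tfrac12\le\alpha\le\log_3\tfrac{44}{15}<0.98 .$$
Thus the price is unbounded, but smaller than counting suggests. Both the order of the second term and the existence of its coefficient $\alpha$ are settled. The numerical value of $\alpha$ is not determined beyond the stated interval.

The paper is arranged as follows.

In Section 2 we translate the learning problem into one about codes and then into one about covers of a product space by boxes. This defines $\alpha$. The codes are special burst-covering codes in the sense of Sac Himelfarb and Schwartz [9], whose results concern linear codes and are not used here.

In Section 3 we construct hard classes. An explicit one, of size at most $2^{p+3}/\sqrt p$, is based on Knuth's balancing argument [7]. A product construction then gives hard classes of size $2^pp^{-\alpha+o(1)}$.

In Section 4 we prove $\alpha<0.98$ with the help of a maximal inequality and deduce the main theorem, Theorem 15.

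## 2 Codes and Covers

Learnability under drift depends on whether the concepts leave some block of data impossible.

**Definition 3** *A set $C\subseteq\{0,1\}^N$ is a* $p$-covering code *of length $N$ if, for every word in $\{0,1\}^N$, there are a word of $C$ and $p$ consecutive positions on which the two agree.*

Part (a) below is the idea behind [2, Theorem 9], separated from the counting done there. Part (b) is a converse.

**Proposition 4**
*(a) Suppose every $p$-covering code of length $2p-1$ has more than $k$ words. Then $\mathcal S[p]$ is learnable with frequency $1$ out of $2p-1$ for every class $\mathcal S$ of at most $k$ computable binary functions.*
*(b) If $C$ is a $p$-covering code of length at most $3p/2$, then some class of at most $3|C|+1$ periodic binary functions is hard for $p$.*

**Proof.** (a): Let $J$ be an interval of length $2p-1$. The restrictions of the members of $\mathcal S$ to $J$ do not form a $p$-covering code. So a finite search finds a word $u_J$ which agrees with none of them on $p$ consecutive positions. Every $f\in\mathcal S[p]$ agrees with a member of $\mathcal S$ on an interval of length $p$ containing the midpoint of $J$, and that interval lies inside $J$. Hence $f$ differs from $u_J$ somewhere on $J$.

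The learner works in rounds. In each round it takes the interval $J$ beginning at the next argument to be predicted, and it guesses the complements of the bits of $u_J$. The round ends at the first correct guess or at the end of $J$. On $f\in\mathcal S[p]$, every round has at most $2p-1$ guesses and ends with a correct one.

(b): Let the length be $p+\ell$, where $0\le\ell\le p/2$, and put $d=p-\ell$. Let $J_j$ be the interval of length $p+\ell$ beginning at $jd$. Since $3d\ge p+\ell$, the intervals $J_j$ and $J_{j+3}$ are disjoint. For each $z\in C$ and $r\in\{0,1,2\}$, take a function of period $3d$ which spells $z$ on all $J_j$ with $j\equiv r\pmod 3$. Let $\mathcal S$ consist of these functions and the zero function.

Let $f$ be a binary function which is $0$ on $\{0,\dots,p-1\}$. For each $j$ there is an $s_j\in[jd,jd+\ell]$ such that $f$ agrees with a member of $\mathcal S$ on $[s_j,s_j+p)$. We have $s_0\le p$ and $0\le s_{j+1}-s_j\le d+\ell=p$. So these intervals, together with $[0,p)$, cover $\mathcal N$, and $f\in\mathcal S[p]$. ∎

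A window sliding over a word sees less and less of the left half and more and more of the right half. The next definition keeps only this feature. It allows arbitrary probabilities, which will be essential in Section 4.

**Definition 5** *A* system with $n$ levels *consists of finite probability spaces $X$ and $Y$ without null points, partitions $\mathcal X_1,\dots,\mathcal X_n$ of $X$, and partitions $\mathcal Y_1,\dots,\mathcal Y_n$ of $Y$. Here $\mathcal X_t$ refines or equals $\mathcal X_{t+1}$, and $\mathcal Y_{t+1}$ refines or equals $\mathcal Y_t$. The product measure is denoted by $\mu$.*

*A* box of level $t$ *is a set $P\times Q$ with $P\in\mathcal X_t$ and $Q\in\mathcal Y_t$. A* cover *is a family of boxes with union $X\times Y$. The* width *$\omega(H)$ of a family $H$ of boxes is the largest total measure of a pairwise disjoint subfamily.*

*Let $c(n)$ be the infimum of $\omega(H)$ over all covers $H$ in all systems with $n$ levels, and let*
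$$\alpha=\sup_{n\ge2}\frac{\log(1/c(n))}{\log n}.$$

Distinct boxes of one level are disjoint, so $1/n\le c(n)\le1$. Thus $c(1)=1$, $0\le\alpha\le1$, and $c(n)\ge n^{-\alpha}$ for all $n\ge1$.

Write $P\times Q\preceq P'\times Q'$ if $P\subseteq P'$ and $Q\supseteq Q'$. This is the usual crossing order, familiar from dyadic rectangles (see, for example, [8]). Dilworth's theorem [3] says that a finite partial order whose largest antichain has $a$ elements can be partitioned into $a$ chains. It has the following standard consequence.

**Fact 6** *Let $H$ be a family of boxes in a system.*
*(a) If all boxes of $H$ have measure $\delta$, then some set of at most $\omega(H)/\delta$ points meets them all.*
*(b) The least total mass of a measure $F$ on $X\times Y$ with $F(K)\ge\mu(K)$ for all $K\in H$ is $\omega(H)$.*

**Proof.** Two boxes meet if and only if they are comparable. The boxes of a chain have a common point, since all contain the product of the smallest first factor and the smallest second factor. So (a) is Dilworth's theorem.

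In (b), the mass is clearly at least $\omega(H)$. Conversely, replace each $K\in H$ by $\lceil N\mu(K)\rceil$ pairwise incomparable copies. The resulting order splits into at most $N\omega(H)+|H|$ chains, and copies of the same box lie in different chains. Put mass $1/N$ on a common point of each chain. Then let $N\to\infty$ along a subsequence for which these measures converge. ∎

The easy direction of the link between codes and covers is the following.

**Proposition 7** *A $p$-covering code of length at most $2p-1$ has at least $c(p)2^p\ge2^pp^{-\alpha}$ words.*

**Proof.** After appending zeros to the codewords, we may assume that the length is $2p-1$. Write words as $x_1\dots x_py_1\dots y_{p-1}$, with the uniform distribution. Let $\mathcal X_t$ classify the first parts by $x_t\dots x_p$, and let $\mathcal Y_t$ classify the second parts by $y_1\dots y_{t-1}$. This is a system with $p$ levels, whose boxes are obtained by fixing $p$ consecutive bits.

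The boxes containing a codeword form a cover, and each has measure $2^{-p}$. Hence at least $c(p)2^p$ of them are pairwise disjoint, and these contain different codewords. ∎

## 3 Hard Classes

### 3.1 An Explicit Class

A word is *balanced* if exactly half of its bits are 1. Knuth [7] observed that complementing the bits of a word of even length one after another must pass through a balanced word. We apply the same reasoning to the passage from one word to another.

**Theorem 8** *For every $p$, some class of at most $2^{p+3}/\sqrt p$ periodic binary functions is hard for $p$. Moreover, $\alpha\ge\frac12$.*

**Proof.** For $p\le64$, the functions of period $p$ will do. Let $p>64$ and $\ell=2\lfloor p/4\rfloor$, so that $(p-3)/2\le\ell\le p/2$. With a bar denoting bitwise complement, let
$$C=\{\,zvz,\ zv\bar z\ :\ z\in\{0,1\}^\ell\text{ balanced},\ v\in\{0,1\}^{p-\ell}\,\}.$$

Consider a word $xvy$ with $|x|=|y|=\ell$ and $|v|=p-\ell$. Choose $y'\in\{y,\bar y\}$ such that $\ell/2$ lies weakly between the number of ones of $x$ and that of $y'$. The words
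$$y'_1\dots y'_t\,x_{t+1}\dots x_\ell,\qquad t=0,\dots,\ell,$$
lead from $x$ to $y'$, with at most one bit changing in each step. So for some $t$ this word is balanced; call it $z$. Take the codeword $zvz$ if $y'=y$, and $zv\bar z$ otherwise. It agrees with $xvy$ on the $p$ consecutive positions occupied by $x_{t+1}\dots x_\ell\,v\,y_1\dots y_t$. Thus $C$ is $p$-covering.

From $\binom{\ell}{\ell/2}\le0.8\cdot2^\ell/\sqrt\ell$ and $p>64$ we get
$$|C|\le\frac{1.6\cdot2^p}{\sqrt{(p-3)/2}}<\frac73\cdot\frac{2^p}{\sqrt p}.$$
Proposition 4 (b) gives the class. Proposition 7 gives $c(p)\le\frac73p^{-1/2}$, and letting $p\to\infty$ shows $\alpha\ge\frac12$. ∎

### 3.2 Classes Attaining the Exponent

We next show that any cover of small width, however complicated its system, yields small binary codes. This requires an intermediate object for which products can be formed.

**Definition 9** *A* scheme *of length $N$ with $n$ windows cuts the binary words of length $N$ at fixed places into possibly empty blocks $X_1\dots X_nY_1\dots Y_n$. Its $t$-th* window *is $W_t=X_t\dots X_nY_1\dots Y_t$. For each $t$, some values of $W_t$ are* marked, *in such a way that every word has a marked window.*

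*The scheme has* cost $\varepsilon$ *if there is a probability distribution on the words, called a* witness, *under which each marked value of each $W_t$ has probability at least $2^{-|W_t|}/\varepsilon$.*

**Proposition 10**
*(a) If $\varepsilon>c(n)$, then there is a scheme with $n$ windows and cost $\varepsilon$.*
*(b) Given two schemes with $n$ and $n'$ windows, lengths $N$ and $N'$, and costs $\varepsilon$ and $\varepsilon'$, there is a scheme with $nn'$ windows, length $N+2nN'$ and cost $\varepsilon\varepsilon'$.*
*(c) A scheme of length $N$ and cost $\varepsilon$ yields, for every $p\ge2N$, a $p$-covering code of length at most $3p/2$ with at most $\varepsilon2^p$ words.*

**Proof.** (a): Take a system with $n$ levels and a cover $H$ with $\omega(H)<\varepsilon$. By merging points, assume that $\mathcal X_1$ and $\mathcal Y_n$ consist of singletons. A point of $X$ can be drawn in $n$ stages: first a cell of $\mathcal X_n$, then a cell of $\mathcal X_{n-1}$ inside it, and so on. A point of $Y$ is drawn likewise, starting with $\mathcal Y_1$.

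The width depends continuously on the conditional probabilities of these choices. So we may assume that all of them are positive multiples of $2^{-b}$, for some $b$. Each choice can then be made by a block of $b$ fair bits. Let $X_t$ choose the cell of $\mathcal X_t$ and $Y_t$ the cell of $\mathcal Y_t$, each inside the cell chosen at the preceding stage.

Now a word names a point, and its window $W_t$ names the box of level $t$ containing that point. Mark the values which name boxes of $H$. Since $H$ is a cover, every word has a marked window.

Take a measure $F$ of mass $\omega(H)$ as in Fact 6 (b). For the witness, draw a point according to $F/\omega(H)$, and then draw a word uniformly among those naming it. Suppose the point lies in the box $K$ of level $t$. The words naming the point form a Cartesian product over the blocks, so $W_t$ is uniform on the $\mu(K)2^{|W_t|}$ values naming $K$. If $K\in H$, each such value therefore has probability
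$$\frac{F(K)}{\omega(H)\,\mu(K)\,2^{|W_t|}}\ge\frac{2^{-|W_t|}}{\varepsilon}.$$

(b): Call the first scheme outer and the second inner. Write an inner word as $xy$, where $x=X'_1\dots X'_{n'}$ and $y=Y'_1\dots Y'_{n'}$. Every outer window receives its own inner word, which is hidden from the other outer windows by one-time pads. The new words have the form
$$u_1a_1X_1\ \cdots\ u_na_nX_n\ \ Y_1b_1v_1\ \cdots\ Y_nb_nv_n,$$
where $|u_t|=|b_t|=|x|$ and $|v_t|=|a_t|=|y|$. Their length is $N+2nN'$. The $t$-th inner word is defined as $(u_t\oplus b_t)(v_t\oplus a_t)$.

The window $(t,s)$ begins in $u_t$ at the place where $X'_s$ begins in $x$. It ends in $v_t$ at the place where $Y'_s$ ends in $y$. In lexicographic order both ends move to the right, and all beginnings precede all ends. So these are the windows of a cutting into $2nn'$ blocks. The content of window $(t,s)$ corresponds bijectively to the following three items:

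- the outer window $W_t$;
- the $s$-th window of the $t$-th inner word;
- the strings $a_t,b_t$, the strings $u_r,a_r$ for $r>t$, and the strings $b_r,v_r$ for $r<t$.

Mark a value if its first two items are both marked. Every word has a marked outer window $t$, and its $t$-th inner word has a marked window $s$. So we have a scheme.

For the witness, draw the outer word and the $n$ inner words from their witnesses, and draw all $a_r,b_r$ uniformly, everything independently. This determines the $u_r$ and $v_r$. The third item contains $u_r$ only without its pad $b_r$, and $v_r$ only without its pad $a_r$. Hence it is uniformly distributed, and the three items are independent. Multiplying their probabilities gives cost $\varepsilon\varepsilon'$.

(c): A block can be lengthened without changing the cost, by adding bits which the marks ignore and which are fair and independent under the witness. For each $t<n$, lengthen the shorter of $X_t$ and $Y_{t+1}$ until they have equal length. All windows now have one common length, which is at most $N$. Lengthen $X_n$ until this common length is $p$. The words then have length at most $p+N\le3p/2$.

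As in Proposition 7, the values of the windows are the boxes of a system, each of measure $2^{-p}$. The marked ones form a cover. The witness multiplied by $\varepsilon$ gives each of them mass at least $2^{-p}$, so this cover has width at most $\varepsilon$. By Fact 6 (a), some set of at most $\varepsilon2^p$ words meets all marked boxes. This set is a $p$-covering code. ∎

In repeated products the length grows only linearly with the number of windows. This is why no part of the exponent is lost.

**Theorem 11** *Let $0<\beta<\alpha$. For all sufficiently large $p$, some class of at most $2^pp^{-\beta}$ periodic binary functions is hard for $p$, and $c(p)\le p^{-\beta}$.*

**Proof.** Choose $\gamma$ with $\beta<\gamma<\alpha$, and choose $n\ge2$ with $c(n)<n^{-\gamma}$. By Proposition 10 (a), there is a scheme with $n$ windows and cost $n^{-\gamma}$. Let $N\ge1$ be its length. Apply Proposition 10 (b) repeatedly, always with this scheme as the inner one. For each $j\ge1$ we obtain a scheme with $n^j$ windows, cost $n^{-j\gamma}$ and length
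$$N+2N(n+\dots+n^{j-1})\le2Nn^j .$$

Given a large $p$, take the largest $j$ with $4Nn^j\le p$. Proposition 10 (c) gives a $p$-covering code $C$ of length at most $3p/2$ with
$$|C|\le(4Nn/p)^{\gamma}\,2^p\le\tfrac14\,2^pp^{-\beta}.$$
The two assertions follow from Propositions 4 (b) and 7. ∎

## 4 Learning with Smaller Permanence

The trivial estimate $c(p)\ge1/p$ gives exactly the condition of [2, Theorem 9]. To improve on it, we show that tripling the number of levels reduces $c$ by a factor bounded away from 3. Two preparations are needed. The first uses the freedom to change the probabilities of a system.

**Fact 12** *Suppose a family $H$ of boxes from $n$ consecutive levels covers a nonempty set $A\times B$, and $g$ is a positive function on $B$. Then $H$ contains pairwise disjoint boxes, each meeting $A\times B$, whose union $U$ satisfies*
$$\int_{U\cap(A\times B)}g(y)\,d\mu\ \ge\ c(n)\int_{A\times B}g(y)\,d\mu .$$

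**Proof.** Restrict the partitions of these levels to $A$ and $B$, multiply the probabilities on $B$ by $g$, and normalize both spaces. The nonempty traces of the boxes of $H$ form a cover in the resulting system. So some pairwise disjoint traces have total measure at least $c(n)$ there. Choose one box for each of these traces.

The chosen boxes are themselves disjoint. Otherwise two of them would satisfy $P\times Q\preceq P'\times Q'$, and both traces would contain the nonempty set $(P\cap A)\times(Q'\cap B)$. ∎

The second preparation is a known inequality, which underlies the sharp bound of Dubins and Schwarz [4] on the expected maximum of a martingale. Here the word martingale has its probabilistic meaning. We include the short proof.

**Fact 13** *Let $G_1,\dots,G_n$ be a martingale on a finite probability space, and let $G^*=\max_tG_t$. Then $\mathbb E(G^*-G_n)^2\le\mathbb E(G_n-\theta)^2$ for every real $\theta$.*

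**Proof.** Put $\Delta_t=G_{t+1}-G_t$ and $D_t=\max_{s\le t}G_s-G_t$. Then $D_1=0$ and $D_{t+1}=\max(0,D_t-\Delta_t)$. As $\mathbb E[D_t\Delta_t]=0$, we get $\mathbb ED_{t+1}^2\le\mathbb ED_t^2+\mathbb E\Delta_t^2$. Therefore
$$\mathbb ED_n^2\le\sum_{t<n}\mathbb E\Delta_t^2=\mathbb E(G_n-\theta)^2-\mathbb E(G_1-\theta)^2 .\qquad∎$$

The idea of the next proof is as follows. The measure $F$ of Fact 6 has to serve the first, middle and last thirds of the levels at once. The middle third forces it to be spread over the region left uncovered by the other two. For the first third, however, mass is fully useful only near the region which that third covers, where nearness is measured by a maximal function. The same holds for the last third. These demands cannot all be met without loss.

**Proposition 14** *For all $n\ge1$, $c(3n)\ge\frac{15}{44}\,c(n)$.*

**Proof.** Let $H$ be a cover in a system with $3n$ levels. Fix a level for each box of $H$. Call the box *early*, *middle* or *late* according as this level lies in $[1,n]$, $[n+1,2n]$ or $[2n+1,3n]$. By Fact 6 (b), there is a measure $F$ of total mass $\varepsilon=\omega(H)/c(n)$ such that
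$$F(K)\ge\mu(K)/c(n)\qquad\text{for all }K\in H. \tag{1}$$
We have to show $\varepsilon\ge15/44$. Expectations refer to $\mu$. The cells containing $x$ and $y$ are written $\mathcal X_t(x)$ and $\mathcal Y_t(y)$.

*Step 1: three regions.* Define
$$L=\{(x,y):\mathcal X_n(x)\times\{y\}\text{ is covered by the early boxes}\},$$
$$R=\{(x,y):\{x\}\times\mathcal Y_{2n+1}(y)\text{ is covered by the late boxes}\}.$$
We claim that every point $(x,y)$ outside $L\cup R$ lies in a middle box. There is an $x'\in\mathcal X_n(x)$ with $(x',y)$ in no early box, and a $y'\in\mathcal Y_{2n+1}(y)$ with $(x,y')$ in no late box. Early boxes do not distinguish $y$ from $y'$, and late boxes do not distinguish $x$ from $x'$. So $(x',y')$ lies in neither kind of box, and hence lies in a middle box. Middle boxes distinguish neither $x$ from $x'$ nor $y$ from $y'$, which proves the claim.

Call $Z=P\times Q$ a *tile* if $P\in\mathcal X_{2n+1}$ and $Q\in\mathcal Y_n$. The tiles partition $X\times Y$, and each middle box lies within one tile. Define functions, constant on each tile $Z$, by
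$$\lambda=\frac{\mu(L\cap Z)}{\mu(Z)},\qquad\rho=\frac{\mu(R\cap Z)}{\mu(Z)},\qquad m=(1-\lambda)(1-\rho),\qquad w=\frac{F(Z)}{\mu(Z)} .$$
Note that $\mathbb Ew=\varepsilon$.

*Step 2: the middle boxes.* Within a tile $Z$, membership in $L$ depends only on $x$, and membership in $R$ depends only on $y$. So $Z\setminus(L\cup R)$ is a product set of measure $m\,\mu(Z)$, covered by middle boxes. If it is nonempty, Fact 12 with $g=1$ gives disjoint middle boxes inside $Z$ of total measure at least $c(n)\,m\,\mu(Z)$. By (1), in every case,
$$w\ge m,\qquad\text{and hence}\qquad\varepsilon\ge\mathbb Em. \tag{2}$$

*Step 3: the early boxes.* Let $G$ be any positive function which is constant on tiles. For $t\le n$, let $G_t$ be its conditional expectation given $\mathcal X_{2n+1}(x)$ and $\mathcal Y_t(y)$. Then $G_1,\dots,G_n=G$ is a martingale, and its maximum $G^*$ is constant on tiles. We claim that
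$$\mathbb E[G\lambda]\le\mathbb E[wG^*]. \tag{3}$$

Fix $P\in\mathcal X_n$. The set $L\cap(P\times Y)$ has the form $P\times B$ and is covered by early boxes. Suppose it is nonempty. On $P\times Y$ the function $G$ depends only on $y$, and an early box meeting $P\times Y$ lies inside it. So Fact 12 gives disjoint early boxes $K\subseteq P\times Y$ with
$$\sum_K\int_KG\,d\mu\ \ge\ c(n)\int_{P\times B}G\,d\mu .$$
If $K$ has level $t$, then $G_t$ is constant on $K$ and equals the average of $G$ over $K$. Thus (1) gives $\int_KG\,d\mu\le c(n)\int_KG^*\,dF$. It follows that
$$\int_{P\times B}G\,d\mu\le\int_{P\times Y}G^*\,dF .$$
This also holds if $B$ is empty. Summing over $P$ proves (3).

*Step 4: the choice of $G$.* Take $G=1-h$, where
$$h=\begin{cases}\frac14+\frac12(m-\lambda)&\text{if }\lambda<\frac12,\\[2pt]0&\text{if }\lambda\ge\frac12 .\end{cases}$$
Then $0\le h\le\frac34$, so $0<G\le G^*\le1$. Put $D=G^*-G$, so that $0\le D\le h$. By (3) and (2),
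$$\mathbb E[(1-h)\lambda]\le\varepsilon-\mathbb E[w(1-G^*)]\le\varepsilon-\mathbb E[m(h-D)] .$$
Fact 13 with $\theta=\frac34$ gives $\mathbb E[D^2-(h-\frac14)^2]\le0$. Consequently
$$\varepsilon\ge\mathbb E\left[\lambda+h(m-\lambda)-mD+D^2-(h-\tfrac14)^2\right].$$
Where $\lambda\ge\frac12$, we have $h=D=0$, and the integrand equals $\lambda-\frac1{16}$. Where $\lambda<\frac12$, we use $D^2-mD\ge-m^2/4$ and find that the integrand is at least
$$\lambda+\frac{(m-\lambda)+(m-\lambda)^2-m^2}{4}=\lambda+\frac m2\left(\tfrac12-\lambda\right)+\frac14\left(\tfrac12-\lambda\right)^2-\frac1{16}.$$
With $u=\max(0,\frac12-\lambda)$, the two cases combine to
$$\varepsilon\ge\mathbb E\left[\lambda+\tfrac12mu+\tfrac14u^2\right]-\tfrac1{16}. \tag{4}$$

Exchanging $X$ with $Y$ and reversing the order of the levels preserves the tiles and exchanges $L$ with $R$. So, with $v=\max(0,\frac12-\rho)$, we also have
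$$\varepsilon\ge\mathbb E\left[\rho+\tfrac12mv+\tfrac14v^2\right]-\tfrac1{16}. \tag{5}$$

*Step 5: adding up.* Add (4), (5) and $\frac34$ times the inequality $\varepsilon\ge\mathbb Em$. Since $\lambda+\rho+m=1+\lambda\rho$, the result is
$$\tfrac{11}4\,\varepsilon\ge\tfrac{15}{16}+\mathbb E\Phi,\qquad\text{where}\quad\Phi=\lambda\rho-\frac m4+\frac{m(u+v)}2+\frac{u^2+v^2}4-\frac1{16}.$$
It remains to check $\Phi\ge0$ pointwise. By symmetry there are three cases.

(I): $\lambda,\rho\ge\frac12$. Here $u=v=0$ and $m\le\frac14$, so $\Phi\ge\frac14-\frac1{16}-\frac1{16}>0$.

(II): $\lambda\ge\frac12>\rho$. Here $u=0$, $v=\frac12-\rho$ and $m\le\frac12$, so
$$\Phi=\rho\left(\lambda-\frac m2-\frac14+\frac\rho4\right)\ge0 .$$

(III): $\lambda,\rho<\frac12$. With $s=u+v$ we have $\lambda\rho=\frac14-\frac s2+uv$ and $m=\frac14+\frac s2+uv$, so
$$\Phi=\frac12\left(s-\frac12\right)^2+\frac{uv(1+2s)}4\ge0 .$$

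Hence $\varepsilon\ge\frac4{11}\cdot\frac{15}{16}=\frac{15}{44}$. ∎

The main theorem now follows by combining the two directions.

**Theorem 15**
*(a) The constant $\alpha$ satisfies $\frac12\le\alpha\le\log_3\frac{44}{15}<0.98$.*
*(b) Let $\mathcal S$ be a class of at most $k$ computable binary functions. If $p-\alpha\log p>\log k$, and in particular if $p-0.98\log p>\log k$, then $\mathcal S[p]$ is learnable with frequency $1$ out of $2p-1$.*
*(c) For all $k\ge2$, $\ \pi(k)>\log k+\frac12\log\log k-3$.*
*(d) As $k\to\infty$, $\ \pi(k)=\log k+(\alpha+o(1))\log\log k$.*

**Proof.** (a): The lower bound is in Theorem 8. Proposition 14 and $c(1)=1$ give $c(3^j)\ge(15/44)^j$. For $0<\beta<\alpha$ and large $j$, Theorem 11 gives $c(3^j)\le3^{-j\beta}$. Thus $\beta\le\log_3(44/15)=0.9795\ldots$ for all such $\beta$.

(b): The hypothesis says $k<2^pp^{-\alpha}$. Apply Propositions 7 and 4 (a).

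(c): Let $p=\pi(k)$. No class of at most $k$ computable functions is hard for $p$. The functions of period $p$ show $p>\log k$, and Theorem 8 shows $k<2^{p+3}/\sqrt p$. Hence
$$p>\log k+\tfrac12\log p-3>\log k+\tfrac12\log\log k-3 .$$

(d): Let $0<\beta<\alpha$. The argument for (c), with Theorem 11 in place of Theorem 8, gives $\pi(k)>\log k+\beta\log\log k$ for large $k$.

For the other direction, put $p=\lceil\log k+\alpha\log\log k\rceil+1$. For large $k$ we have $p\le2\log k$, so $\alpha\log p<\alpha\log\log k+1$ and (b) applies. Thus $\pi(k)\le\log k+\alpha\log\log k+2$. ∎

## 5 Concluding Remarks

The formula in Theorem 15 (d) does not depend on the choice among the criteria of [2]. A frequency learnable class is also learnable by a betting martingale, with positive uniform density, and with positive density [2, Proposition 6 and Fact 8]. A hard class defeats every criterion which requires infinitely many correct predictions. So parts (c) and (d) hold for each of these criteria. The lower bounds apply even to noncomputable learners and use only periodic concepts.

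The result can also be read as a statement about the number of concepts. The smallest class for which permanence $p$ is insufficient was known to have between $2^p/p$ and $2^p$ members. It has $2^pp^{-\alpha+o(1)}$ members, and for every $p$ its size lies between $2^p/p^{0.98}$ and $8\cdot2^p/\sqrt p$.

Two questions remain. The first is the value of $\alpha$. The constant $15/44$ has not been optimized, and we do not know whether $\alpha=\frac12$. By Theorem 11, a single cover with $n$ levels and width below $n^{-1/2}$ would improve the exponent in Theorem 8. The second question is efficiency. The learner of Proposition 4 finds an impossible block by exhaustive search over words of length $2p-1$, and it would be interesting to meet the bound of Theorem 15 (b) with a simple voting rule.
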